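# Uniform Approximation of Transformations of Measures by Two Pair Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which transformations of probability measures can be approximated by solution maps of a nonlocal continuity equation when one open-loop control must serve a whole compact set of initial measures. The equation is posed on a closed connected Riemannian manifold. Its only controls are the strengths, of arbitrary sign and size, of two fixed pair potentials: the Coulomb potential and a nonresonant function of the Laplacian, such as a generic heat kernel. The initial measures are arbitrary if there is diffusion, and range over a $C^\infty$-compact set of positive densities otherwise. We prove that a continuous transformation is a uniform limit of solution maps, at any prescribed time, if and only if it respects the Laplacian algebras generated by the initial measures and their congruences. On the circle and the two-sphere this condition is equivariance under isometries. The same holds on every such manifold for initial measures outside an algebraic hypersurface, while on $\mathbb S^{15}$ the condition can be strictly stronger. We also obtain exact controllability of finite-dimensional observables under a rank condition, and the same characterization for unnormalized self-attention with controlled gain and temperature.

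**Keywords:** nonlocal continuity equation, ensemble controllability, projected controllability, equivariance, Laplacian algebra

**MSC Classification:** 93B05, 93C20, 35Q49, 58J50

## 1 Introduction

A controlled continuity equation assigns to every control a transformation of measures, which sends the initial distribution to the terminal one. If the velocity does not depend on the measure, this transformation is affine. Interaction makes it nonlinear, but physical interactions are severely restricted: they act between pairs, they respect the symmetries of space, and usually only their strength can be adjusted. This leads to the following question: *given finitely many invariant pair potentials and a compact set $\mathcal K$ of initial measures, which maps on $\mathcal K$ can be uniformly approximated by varying the strengths of the potentials in time?*

Goncharova, Pogodaev and Staritsyn [12] considered one initial measure and finitely many observables. They gave a sufficient Lie rank condition for *local projected controllability* (LPC). Their examples show that equivariant nonlocal vector fields can move observables which all equivariant local fields preserve, and they asked how general this effect is and what the necessary conditions are.

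In the present paper we give a necessary and sufficient condition for two potentials on a closed manifold. It is global, concerns the entire terminal measure, and is uniform in the initial one.

### 1.1 Background and related results

**Brackets of nonlocal vector fields.** The bracket calculus on spaces of measures is developed in [12, 7]. It is observed in [7] that alternating two pair interactions creates an effective three-body interaction.

**Ensembles and symmetry.** Control of ensembles by a common input is studied in [3, 14]. Agrachev and Letrouit [1] proved that two generic equivariant fields control finite ensembles of points of a finite-dimensional quotient, within strata of dimension at least two. They ask for versions in infinite dimensions and for pairwise interactions. We obtain such a version for an explicit class of pairs of fields, and for continuous ensembles.

**Transformers as maps between measures.** Finitely many measures are matched to targets in [11], using matrix-valued controls and a perceptron. Finite sets of token sequences are interpolated by frozen attention blocks in [16]. Uniform approximation on compact sets of measures is proved in [9, 10], with feed-forward layers that break the spatial symmetry. Our system has two scalar controls and no external field.

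**Laplacian algebras.** These algebras were introduced by Mendes and Radeschi [17, 18]. On spheres, and on compact normal homogeneous spaces [15], they correspond to partitions into equidistant submanifolds. Orbit decompositions are examples of such partitions, but there are others.

### 1.2 Main results

Theorem 1 describes the uniform closure of the solution maps generated by the Coulomb potential and one nonresonant potential, with unbounded controls. The closure consists of the *natural* maps of Definition 2, a condition involving only two initial measures at a time. With diffusion, $\mathcal K$ may be the whole space of probability measures. Without diffusion, it is a $C^\infty$-compact set of positive densities.

Theorem 3 shows that naturality is equivariance on $\mathbb S^1$ and $\mathbb S^2$, and also when $\mathcal K$ consists of generic measures. Thus, with diffusion, *every continuous $O(3)$-equivariant map $\mathcal P(\mathbb S^2)\to\mathcal P(\mathbb S^2)$ is a uniform limit of solution maps*. Example 3 shows that equivariance is not sufficient in general. Theorem 2 gives a rank condition for exact control of observables which involves no Lie brackets.

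### 1.3 Organization of the paper

Section 2 introduces natural maps, and Section 3 the dynamics. Section 4 states the main results and the four steps of the proof. Section 5 treats self-attention, and Section 6 compares naturality with equivariance. The remaining proofs are in the Appendix.

## 2 Preliminaries

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge1$, with its volume measure normalized to mass one. We write $\mathcal P$ for the probability measures on $M$, with the Kantorovich distance, and $\mathcal D\subset\mathcal P$ for the smooth positive densities.

Let $0=\lambda_0<\lambda_1<\cdots$ be the distinct eigenvalues of $-\Delta$, with eigenspaces $H_k$ and projections $\Pi_k$. The projections also act on measures. Put $f_k=\Pi_kf$, $\Pi_{\le n}=\sum_{k\le n}\Pi_k$ and $\Pi_{>n}=1-\Pi_{\le n}$. For a function $a$, put
$$a_{qp}v=\Pi_q(a\,\Pi_pv).$$
We use the $L^2$ norm $\|\cdot\|$ and the norms $\|f\|_r=\|(1-\Delta)^{r/2}f\|$. Smooth functions of zero mean form the space $C_0^\infty$, and $\Delta^{-1}$ is zero on constants.

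### 2.1 Laplacian algebras and natural maps

For a compact metric space $Z$, let $\mathscr F_Z=C(Z;C^\infty(M))$. Products and projections act pointwise in $z\in Z$.

**Definition 1.** A *Laplacian algebra over $Z$* is a closed unital subalgebra of $\mathscr F_Z$ invariant under all $\Pi_k$, $k\ge0$. For a continuous family $\xi$ of functions or measures, $\mathcal A(\xi)$ is the smallest Laplacian algebra containing all $\Pi_k\xi$.

A single measure gives an algebra $\mathcal A(\mu)\subset C^\infty(M)$. A compact set $\mathcal K\subset\mathcal P$, regarded as a family indexed by itself, gives an algebra $\mathcal A_{\mathcal K}\subset\mathscr F_{\mathcal K}$.

**Definition 2.** A *congruence* from $\mu$ to $\mu'$ is an algebra isomorphism $J\colon\mathcal A(\mu)\to\mathcal A(\mu')$ which commutes with all $\Pi_k$ and sends each $\Pi_k\mu$ to $\Pi_k\mu'$. A continuous map $\mathcal T\colon\mathcal K\to\mathcal P$ is *natural* if
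$$\Pi_k\mathcal T(\mu)\in\mathcal A(\mu),\qquad J\,\Pi_k\mathcal T(\mu)=\Pi_k\mathcal T(\mu')$$
for all $k$, all $\mu,\mu'\in\mathcal K$ and all congruences $J$ from $\mu$ to $\mu'$.

A congruence preserves products and integrals, and therefore all the norms $\|\cdot\|_r$.

**Proposition 1.** *A continuous map $\mathcal T\colon\mathcal K\to\mathcal P$ is natural if and only if $\Pi_k\mathcal T\in\mathcal A_{\mathcal K}$ for all $k$.*

We shall use the following *membership test*. Let $\mathcal U\subset\mathscr F_Z$ be a closed subspace invariant under all $\Pi_k$. For a probability measure $\nu$ on $Z$, let $P$ be the orthogonal projection of $L^2(\nu\otimes\mathrm{vol})$ onto the closure of $\mathcal U$, and put $P^\perp=1-P$. These operators commute with the $\Pi_k$. If $f\in\mathscr F_Z$ and $P^\perp f=0$ for every $\nu$, then $f\in\mathcal U$. Otherwise some $f_k$ would be separated from $\Pi_k\mathcal U$ by an $H_k$-valued measure on $Z$, and such a measure has a bounded density with respect to some $\nu$.

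### 2.2 Products of eigenfunctions

Multiplication by a nonconstant finite sum of eigenfunctions always creates higher frequencies.

**Lemma 1.** *For every $n$ there is $C$ such that, for all $f\in H_1+\dots+H_n$, $p\ge1$ and $v\in H_p$,*
$$\|f\|\,\|v\|\le(2+\lambda_p)^C\,\|\Pi_{>p}(fv)\|.$$

## 3 Dynamics on the space of measures

### 3.1 Two pair potentials

Let $W=\sum_{k\ge1}w_k\Pi_k$. Its kernel is a pair potential invariant under all isometries. For a fixed $\sigma\ge0$, consider
$$\partial_t\mu+\operatorname{div}\bigl((u_1V_1+u_2V_2)\mu\bigr)=\sigma\Delta\mu,\qquad V_1=-\nabla\Delta^{-1}\mu,\quad V_2=\nabla W\mu.\tag{1}$$

**Definition 3.** The potential $W$ is *nonresonant* if $w_k=O(\lambda_k^{-2})$ and the numbers $w_k$ are linearly independent over the field $\mathbb F=\mathbb Q(\lambda_1,\lambda_2,\dots)$.

The heat kernel, $w_k=e^{-\tau\lambda_k}$, is nonresonant for all but countably many $\tau>0$. Indeed, each of the countably many possible relations is a nontrivial analytic equation for $\tau$. On unit spheres and on $\mathbb R^d/2\pi\mathbb Z^d$ one may take $\tau=1$, because $e$ is transcendental. Another example is $w_k=\lambda_k^{-1}-(\lambda_k+m)^{-1}$ with $m>0$ transcendental over $\mathbb F$. It amounts to controlling a Coulomb and a Yukawa potential.

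Our assumption on the initial data is as follows.

**(A)** Either $\sigma>0$ and $\mathcal K\subset\mathcal P$ is compact, or $\sigma=0$ and $\mathcal K\subset\mathcal D$ is compact in $C^\infty(M)$.

Fix $T>0$. A piecewise-constant control $u\colon[0,T]\to\mathbb R^2$ is *admissible* if it vanishes near $t=0$ and, for each $\vartheta\in\mathcal K$, the solution of (1) issued from $\vartheta$ is smooth in space for $0<t\le T$. It defines the *solution map* $S^u\colon\mathcal K\to\mathcal D$, $\vartheta\mapsto\mu_T$.

### 3.2 Stability and invariance

Put
$$\phi_k=\lambda_kw_k,\qquad \Phi=\sum_{k\ge1}\phi_k\Pi_k,\qquad B(f,h)=\operatorname{div}(f\,\nabla\Delta^{-1}h).$$
For nonresonant $W$, the operator $\Phi$ gains two derivatives. In terms of $\xi=\mu-1$, equation (1) reads
$$\partial_t\xi=\sigma\Delta\xi+\mathsf U\xi+B(\xi,\mathsf U\xi),\qquad \mathsf U=u_1+u_2\Phi.\tag{2}$$

Fix an even integer $r_0>d/2+1$, and let $r\ge r_0$ range over even integers. A bilinear map $R$ on $C_0^\infty$ is *tame* if
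$$\|R(f,h)\|_r\le C_r\bigl(\|f\|_{r_0}\|h\|_r+\|f\|_r\|h\|_{r_0}\bigr)\quad\text{for all }r.$$
The best constants $C_r$ define a Fréchet topology on tame maps. We call a right-hand side *regular* if it has the form
$$N(t,\xi)=\varsigma\Delta\xi+L_t\xi+B(\xi,L'_t\xi)+R_t(\xi,\xi),\qquad\varsigma\ge0.$$
Here $L_t,L'_t$ are bounded for each $\|\cdot\|_r$, the map $R_t$ is tame, and all three are bounded and piecewise continuous in $t$. A sequence of such right-hand sides is *bounded* if these bounds are uniform for each $r$. All limits below are taken in $C^\infty$.

**Lemma 2.** *(a) The equation $\dot\xi=N(t,\xi)$ with regular $N$ and smooth initial value has a unique smooth solution, which persists while $\|\xi\|_{r_0}$ is bounded.*

*(b) Let $N_n$ be a bounded sequence of regular right-hand sides. Let $\tilde\xi_n$ be piecewise $C^1$ curves, bounded in $C([0,T];C_0^\infty)$, with $\partial_t\tilde\xi_n-N_n(t,\tilde\xi_n)\to0$ uniformly. If $\xi_n(0)-\tilde\xi_n(0)\to0$, then the solutions of $\dot\xi_n=N_n(t,\xi_n)$ exist on $[0,T]$ for large $n$, and $\xi_n-\tilde\xi_n\to0$ uniformly.*

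*(c) Let $N$ be regular and $1$-periodic, with mean $\bar N$, and let $\xi$ solve $\dot\xi=\bar N(\xi)$ on $[0,T]$. If $\xi_n(0)\to\xi(0)$, then the solutions of $\dot\xi_n=N(nt,\xi_n)$ exist on $[0,T]$ for large $n$ and converge uniformly to $\xi$.*

Applying the lemma along convergent sequences $z_n\in Z$ shows that solutions depend continuously on a parameter $z$, and that its conclusions are uniform in $z$.

**Lemma 3.** *Let $f\in C([t_0,t_1];\mathscr F_Z)$ solve $\partial_tf=\sigma\Delta f+B(f,\mathsf U_tf)$, where $\mathsf U_t$ is a bounded function of $\Delta$, piecewise constant in $t$ and independent of $z$. Then $f(t)\in\mathcal A(f(t_0))$ for all $t$.*

## 4 Main results

### 4.1 The closure of the solution maps

**Theorem 1.** *Let $W$ be nonresonant, let $T>0$, and assume (A). A continuous map $\mathcal T\colon\mathcal K\to\mathcal P$ is a uniform limit of solution maps $S^u$ if and only if it is natural.*

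*If $\mathcal T$ is natural, takes values in $\mathcal D$ and is continuous into $C^\infty(M)$, then for all $r$ and $\varepsilon>0$ there is an admissible control with*
$$\sup_{\vartheta\in\mathcal K}\|S^u(\vartheta)-\mathcal T(\vartheta)\|_r<\varepsilon .$$

**Theorem 2 (Exact control of observables).** *Under the same assumptions, let $\mathcal K=\{\vartheta\}$ and $\rho\in\mathcal D\cap\mathcal A(\vartheta)$. Let $g$ be an $\mathbb R^N$-valued map of class $C^1$ near $\rho$ for some norm $\|\cdot\|_r$. If*
$$Dg(\rho)\bigl[\mathcal A(\vartheta)\cap C_0^\infty\bigr]=\mathbb R^N,\tag{3}$$
*then the attainable values $g(S^u(\vartheta))$ contain a neighborhood of $g(\rho)$. For linear $g$, condition (3) is also necessary.*

The controls used in Theorem 2 form a bounded set. If $\sigma=0$, slowing down time brings them into $[-1,1]^2$. For $\rho=\vartheta$, this is the LPC property of [12].

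### 4.2 Dynamics near the uniform measure

We first contract the measures towards the uniform one. There we transform their small deviations, and then we expand the result. Working near a convenient auxiliary state is in the spirit of the return method [8], and creating modes by quadratic terms goes back to [2]. Here, however, no mode is forced directly, and the control cannot use any information about the initial measure.

In this subsection $\sigma=0$ and $W$ is nonresonant. Fix a continuous family $\rho^0\colon Z\to\mathcal D$. Let $\mathcal R\subset\mathscr F_Z$ consist of the families reachable from $\rho^0$, in any time, by piecewise-constant controls independent of $z$. Define
$$\mathcal C=\bigl\{\eta\in C(Z;C_0^\infty):\ \operatorname{dist}\bigl(\eta,\,n(\mathcal R-1)\bigr)\to0\ \text{ as }n\to\infty,\ n\in\mathbb N\bigr\},$$
using a metric of the Fréchet space $\mathscr F_Z$. This set is closed. A self-map of $C_0^\infty$ is *available* if, applied pointwise in $z$, it preserves $\mathcal C$. Compositions of available maps are available, and so are their limits uniform on compact sets.

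**Proposition 2 (Contraction and expansion).** *There is a continuous map $\Lambda\colon\mathcal D\to C_0^\infty$ with $\Lambda\rho^0\in\mathcal C$ such that, for every continuous family $\rho\colon Z\to\mathcal D$,*
$$\mathcal A(\Lambda\rho)=\mathcal A(\rho),\qquad\text{and}\qquad \Lambda\rho\in\mathcal C\ \Longrightarrow\ \rho\in\overline{\mathcal R}.$$

**Proposition 3 (Quadratic fields).** *For $i,j,l\ge1$ with $l\notin\{i,j\}$, the flows of the following fields are complete and available at all real times:*
$$Q^l_{ij}(\xi)=\Pi_l(\xi_i\xi_j),\qquad Q_j(\xi)=\sum_{p\ge1}c_{jp}\,\Pi_p(\xi_j\xi_p),\qquad c_{jp}=(\phi_p-\phi_j)\Bigl(1-\frac{\lambda_j}{2\lambda_p}\Bigr).$$

Each eigenspace carries only one component of the state, so these flows overwrite their own data. The next step uses high eigenspaces as a memory which works for all $z$ at once.

**Proposition 4 (Memory).** *Every $\eta\in\mathcal C$ lies in a closed linear subspace $\mathcal U\subset\mathcal C$, invariant under all $\Pi_k$, whose components $U_k=\Pi_k\mathcal U$ satisfy*
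$$\Pi_l(ab)\in U_l\qquad(a\in U_i,\ b\in U_j,\ l\notin\{0,i,j\}),\tag{4}$$
$$c_{jp}\,a_{qp}a_{pp}v-c_{jq}\,a_{qq}a_{qp}v\in U_q\qquad(a\in U_j,\ v\in U_p,\ j<p<q).\tag{5}$$

The last step recovers the products which are missing from (4).

**Proposition 5 (Missing products).** *A closed subspace of $C(Z;C_0^\infty)$ which is invariant under all $\Pi_k$ and satisfies (4) and (5) is the zero-mean part of a Laplacian algebra.*

## 5 An application to Transformers

### Example 1. Self-attention with controlled gain and temperature

On $M=\mathbb S^d$, unnormalized self-attention with identity matrices and inverse temperature $\beta$ is the field
$$V^\beta(x,\mu)=\int e^{\beta\langle x,y\rangle}\bigl(y-\langle x,y\rangle x\bigr)\,d\mu(y)=\frac1\beta\nabla\!\int e^{\beta\langle x,y\rangle}d\mu(y).$$

**Corollary 1.** *Let $I\subset(0,\infty)$ be a nondegenerate interval. Theorem 1 remains true if the velocity in (1) is replaced by $\alpha(t)V^{\beta(t)}$, with piecewise-constant controls $\alpha(t)\in\mathbb R$ and $\beta(t)\in I$.*

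*Proof.* A kernel depending on $\langle x,y\rangle$ defines a function of $\Delta$, so necessity follows from Lemma 3 as in Theorem 1.

For sufficiency, it is enough to approximate the trajectories of (2) with $\sigma=0$ and constant $\mathsf U$, uniformly on compact families. The last step of the proof of Theorem 1 then applies unchanged. By Lemma 2(b), we may replace $\mathsf U$ with $\Pi_{\le m}\mathsf U$. The potential becomes a polynomial in $s=\langle x,y\rangle$.

The functions $e^{\beta s}$, $\beta\in I$, span a dense subspace of $C^\infty[-1,1]$, because an annihilating distribution has an entire Laplace transform vanishing on $I$. By Lemma 2(b), we may therefore pass to a finite linear combination of the fields $V^\beta$. This combination is the mean of a periodic switching between multiples of them, and Lemma 2(c) applies. ∎

The corollary makes no claim about softmax normalization.

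## 6 Symmetry constraints

### 6.1 Equivariance

A map $\mathcal T\colon\mathcal K\to\mathcal P$ is *equivariant* if $\mathcal T(\tau_\sharp\mu)=\tau_\sharp\mathcal T(\mu)$ whenever $\tau$ is an isometry and $\mu,\tau_\sharp\mu\in\mathcal K$. Natural maps are equivariant, since $f\mapsto f\circ\tau^{-1}$ is a congruence. Call $\mu$ *generating* if $\mathcal A(\mu)=C^\infty(M)$.

**Theorem 3.** *Suppose that all measures in $\mathcal K$ are generating, or that $M$ is the round $\mathbb S^1$ or $\mathbb S^2$. Then every continuous equivariant map $\mathcal K\to\mathcal P$ is natural. Under the assumptions of Theorem 1, the uniform limits of solution maps are then exactly the continuous equivariant maps.*

If $M$ has no nontrivial isometries and $\mathcal K$ consists of generating measures, there is thus no restriction on $\mathcal T$ besides continuity.

**Proposition 6.** *There is a nonzero polynomial in finitely many coefficients of the $\Pi_k\mu$, $k\ge1$, such that every measure outside its zero set is generating.*

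### 6.2 Example 2. A Kalman condition on the sphere

For $\mu\in\mathcal P(\mathbb S^d)$, put $b=\int x\,d\mu$ and $S=\int xx^\top d\mu$, and let $S_0$ be the traceless part of $S$. Up to nonzero factors, $\Pi_1\mu=\langle b,x\rangle$, $\Pi_2\mu=\langle S_0x,x\rangle$, and
$$\Pi_1\bigl(\langle c,x\rangle\langle S_0x,x\rangle\bigr)=\langle S_0c,x\rangle .$$
If $\operatorname{rank}(b,Sb,\dots,S^db)=d+1$, then $\mathcal A(\mu)$ contains all linear functions, and $\mu$ is generating.

### 6.3 Example 3. An obstruction which is not a symmetry

The octonionic Hopf map $\pi\colon\mathbb S^{15}\to\mathbb S^8$ has components $\langle P_ix,x\rangle$, where $P_0,\dots,P_8$ are anticommuting symmetric involutions generating all real $16\times16$ matrices. It satisfies $\Delta(f\circ\pi)=4(\Delta f)\circ\pi$.

Let $\vartheta$ be the pullback of a generating smooth positive density on $\mathbb S^8$. Then $\mathcal A(\vartheta)=\{f\circ\pi: f\in C^\infty(\mathbb S^8)\}$. An isometry preserving $\vartheta$ fixes every element of this algebra. It therefore commutes with all $P_i$ and equals $\pm\mathrm{id}$.

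On $\mathcal K=\{\vartheta\}$, every even density is consequently an equivariant target. Only those constant on the seven-dimensional fibers of $\pi$ can be approximated.

## 7 Conclusion

On a closed manifold and under (A), the Coulomb potential and one nonresonant potential approximate every natural transformation of measures. By Lemma 3, further potentials with coefficients $w_k=O(\lambda_k^{-1})$ would not enlarge this class.

The proof gives no bound on the size of the controls or on the number of switchings. It relies on the Coulomb potential, which contracts all modes at the same rate, and we do not know whether two fixed smooth potentials suffice. Singular initial measures without diffusion are not covered.

## Appendix. Proofs

### A.1 Proof of Proposition 1

Consider the $F\in\mathscr F_{\mathcal K}$ such that $F(\mu)\in\mathcal A(\mu)$ for all $\mu$, and $JF(\mu)=F(\mu')$ for all congruences. They form a Laplacian algebra containing the maps $\mu\mapsto\Pi_k\mu$, and hence containing $\mathcal A_{\mathcal K}$.

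Conversely, take such an $F$. Suppose that $\mathcal A_{\mathcal K}$ does not separate the points $(\mu,x)$ and $(\mu',x')$ of $\mathcal K\times M$. For $f\in\mathcal A_{\mathcal K}$, the functions $\Pi_0(f_k^2)$ agree at these points, so $\|f(\mu)\|_r=\|f(\mu')\|_r$ for all $r$. The values $f(\mu)$ are dense in $\mathcal A(\mu)$, and likewise for $\mu'$. Thus $f(\mu)\mapsto f(\mu')$ extends to a congruence $J$ with $(Jh)(x')=h(x)$ for all $h\in\mathcal A(\mu)$.

It follows that $F(\mu')(x')=F(\mu)(x)$. As in [18], the Stone–Weierstrass theorem makes $F$ a uniform limit of elements of $\mathcal A_{\mathcal K}$. Since $H_k$ is finite-dimensional, $\Pi_kF\in\mathcal A_{\mathcal K}$ for all $k$, and so $F\in\mathcal A_{\mathcal K}$. ∎

### A.2 Proof of Lemma 1

Integration by parts gives the classical sum rule (see [13])
$$\|v\nabla f\|^2=\sum_q(\lambda_q-\lambda_p)\|\Pi_q(fv)\|^2\le\|\Pi_{>p}(fv)\|\,\|\Delta(fv)\|.\tag{6}$$
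Let $f\ne0$. If all derivatives of $f$ of positive order vanished at a point, then all $\Delta^mf$, $m\ge1$, would vanish there to infinite order. So would their linear combinations $f_k$, contrary to strong unique continuation [4]. Hence finitely many derivatives of $f$ of positive order have no common zero, and $\{\nabla f\ne0\}$ is dense. By (6) and compactness, the lemma holds for each fixed $p$.

Suppose that no uniform $C$ exists. Then there are unit vectors $f^m\to f$ and $v^m\in H_{p_m}$, with $p_m\to\infty$, for which $\|\Pi_{>p_m}(f^mv^m)\|$ is *negligible*, that is, smaller than every power of $\lambda_{p_m}^{-1}$. By (6), $\|v^m\nabla f^m\|$ is negligible.

Let $\varphi^m$ be bounded in $C^\infty$, with $\|\varphi^mv^m\|$ negligible. All Sobolev norms of $v^m$ grow polynomially, so $\|\varphi^mv^m\|_{C^1}$ is negligible by interpolation. For a vector field $X$, the identity
$$(X\varphi)v^2=v\,X(\varphi v)-\varphi v\,Xv$$
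then shows that $\|(X\varphi^m)v^m\|$ is negligible.

By induction, the product of $v^m$ with any fixed derivative of $f^m$ of positive order is negligible. For large $m$, the squares of finitely many of these derivatives have a sum bounded away from zero. This contradicts $\|v^m\|=1$. ∎

### A.3 Proof of Lemma 2

Integration by parts in the top-order term and the Moser inequalities [19, Ch. 13] give
$$|\langle\operatorname{div}(fv),f\rangle_r|\le C_r\bigl(\|v\|_{C^1}\|f\|_r+\|v\|_{r+1}\|f\|_\infty\bigr)\|f\|_r.\tag{7}$$
Consequently, uniformly over a bounded sequence of right-hand sides,
$$\langle N(t,\xi),\xi\rangle_r\le C_r(1+\|\xi\|_{r_0})\|\xi\|_r^2,$$
$$\langle N(t,\xi+w)-N(t,\xi),w\rangle_r\le C_r(1+\|\xi\|_{r+1}+\|w\|_r)\|w\|_r^2.$$

The first inequality bounds the Galerkin approximations in every norm, on an interval depending only on $\|\xi(0)\|_{r_0}$. Compactness gives existence and continuation.

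The second inequality gives uniqueness. Apply it to $w=\xi_n-\tilde\xi_n$, up to the first time when $\|w\|_r=1$. Gronwall's lemma and (a) then give (b).

For (c), apply (b) to
$$\tilde\xi_n(t)=\xi(t)+\frac1n\int_0^{nt}\bigl(N(s,\xi(t))-\bar N(\xi(t))\bigr)\,ds .$$
Both $\tilde\xi_n-\xi$ and the residual of $\tilde\xi_n$ are $O(1/n)$. ∎

### A.4 Proof of Lemma 3

Apply the membership test to $\mathcal A(f(t_0))$. Since this is a unital algebra, $P$ is a conditional expectation. It is therefore a contraction in $L^\infty$, and it commutes with multiplication by bounded functions in its range. It also commutes with $\Delta$.

Put $\psi=\Delta^{-1}\mathsf Uf$. Then $P\psi$ and $\Delta P\psi$ are bounded. By the identity
$$2\operatorname{div}(h\nabla a)=\Delta(ah)-a\Delta h+h\Delta a,\tag{8}$$
$P$ commutes with $h\mapsto\operatorname{div}(h\nabla P\psi)$. Hence $w=P^\perp f$ satisfies
$$\partial_tw=\sigma\Delta w+\operatorname{div}(w\nabla P\psi)+P^\perp B(f,\mathsf Uw).$$
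This gives $\frac d{dt}\|w\|^2\le C\|w\|^2$ in $L^2(\nu\otimes\mathrm{vol})$. As $w(t_0)=0$, we get $w=0$. ∎

### A.5 Proof of Proposition 2

For $\rho\in\mathcal D$, solve backwards the problem
$$\partial_s\eta=B(\eta,\eta),\qquad\eta(1)=\rho-1.\tag{9}$$
As for Newtonian aggregation [6], $\dot\eta=\eta^2$ along characteristics. A terminal value $c>-1$ thus gives $\eta=c/(1+(1-s)c)$. Therefore $\|\eta(s)\|_\infty$ is bounded for $s\in[0,1]$, as long as the solution exists.

Since $\nabla^2\Delta^{-1}$ has order zero, the logarithmic inequality of Beale–Kato–Majda type [19, Chs. 13, 17] reads
$$\|\nabla\Delta^{-1}\eta\|_{C^1}\le C\bigl(1+\|\eta\|_\infty\log(e+\|\eta\|_{r_0})\bigr).$$
Together with (7), it bounds $\|\eta\|_{r_0}$. Thus $\eta$ exists on $[0,1]$, and we put $\Lambda\rho=\eta(0)$. This map is continuous by Lemma 2. Lemma 3, applied in both time directions, gives $\mathcal A(\Lambda\rho)=\mathcal A(\rho)$.

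If $\eta$ solves the equation in (9) and $s=s_0e^{\pm t}$, then $\xi=s\,\eta(s)$ solves (2) with $\sigma=0$ and $u=(\pm1,0)$. Starting from $\rho^0$ with the minus sign, we reach $1+\eta(1/n)/n$. Hence $\Lambda\rho^0\in\mathcal C$.

Finally, suppose that $1+\eta^n/n\in\mathcal R$ and $\eta^n\to\Lambda\rho$. Apply $u=(1,0)$ for the time $\log n$. The result is $1+\zeta^n(1-1/n)$, where $\zeta^n$ solves the equation in (9) with $\zeta^n(0)=\eta^n$. By Lemma 2(b), it exists for large $n$ and tends to $\rho$. ∎

### A.6 Proof of Proposition 3

*Averaging.* Let $\theta\colon\mathbb R/\mathbb Z\to\mathbb R^2$ be a piecewise-linear loop with $\theta(0)=0$, and put $\Theta=\theta_1+\theta_2\Phi$. Use the control $u(t)=n\theta'(nt)$ on $[0,1]$, and substitute $\xi=n^{-1}e^{\Theta(nt)}\zeta$ in (2). We obtain
$$\partial_t\zeta=e^{-\Theta}B\bigl(e^{\Theta}\zeta,\Theta'e^{\Theta}\zeta\bigr),\tag{10}$$
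with coefficients evaluated at $nt$. At $t=0$ and $t=1$ we have $\xi=\zeta/n$.

If an operator $K$ gains two derivatives, then $KB(f,h)$ and $B(Kf,h)$ are tame, by the Moser product inequality. This applies to $K=e^{\pm\theta_2\Phi}-1$, so the right-hand side of (10) is regular. By Lemma 2(c), the time-one flow of its mean sends $\eta\in\mathcal C$ into $\mathcal C$ whenever this flow exists for all $z$.

Define
$$N^0(f,h)=\Phi B(f,h)-B(\Phi f,h),\qquad(\mathfrak dR)(f,h)=R(\Phi f,h)+R(f,\Phi h)-\Phi R(f,h).$$
The map $N^0$ is tame. The operator $\mathfrak d$ is bounded in each tame norm, and
$$(e^{s\mathfrak d}R)(f,h)=e^{-s\Phi}R(e^{s\Phi}f,e^{s\Phi}h).$$
The mean of (10) is the integral along $\theta$ of the one-form $e^{-\Theta}B(e^\Theta\zeta,d\Theta\,e^\Theta\zeta)$. Its differential is
$$e^{\theta_1}(e^{\theta_2\mathfrak d}N^0)(\zeta,\zeta)\,d\theta_1\wedge d\theta_2 .$$
Take a rectangle $[0,a]\times[s_1,s_2]$, with either orientation, joined to the origin by a segment traversed both ways. By Green's formula, such loops give all real multiples of $\int_{s_1}^{s_2}e^{s\mathfrak d}N^0ds$. Concatenation adds the means. Therefore the closure of the set of means contains the closed span of the maps $e^{s\mathfrak d}N^0$, and hence the closed span of all $\mathfrak d^kN^0$.

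*Selection of a frequency.* In particular, for $\omega\in\mathbb R$ and $S>0$, this closure contains the sum of the real power series
$$R_S=\frac{\sin S(\mathfrak d-\omega)}{S(\mathfrak d-\omega)}N^0=\frac1{2S}\int_{-S}^Se^{\mathrm is(\mathfrak d-\omega)}N^0\,ds .$$
The operators $e^{\mathrm is\Phi}$ preserve all Sobolev norms, so the tame norms of $R_S$ are bounded in $S$. By (8),
$$\Pi_lN^0(f_j,h_k)=(\phi_l-\phi_j)\,b^l_{jk}\,\Pi_l(f_jh_k),\qquad b^l_{jk}=\frac{\lambda_l+\lambda_k-\lambda_j}{2\lambda_k},$$
and $\mathfrak d$ multiplies this term by $\phi_j+\phi_k-\phi_l$.

Let $N_\omega$ be the sum of the terms with $\phi_j+\phi_k-\phi_l=\omega$. As $S\to\infty$, we have $R_S\to N_\omega$ on finite sums of eigenfunctions. By the uniform bounds, the convergence is uniform on compact sets. Thus every real multiple of $N_\omega$ is the limit, in this sense, of a bounded sequence of means. By Lemma 2(b) and the closedness of $\mathcal C$, the flow of $N_\omega$ is available if it is complete.

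*Identification.* The $\phi_k$ are linearly independent over $\mathbb F$. For $\omega=\phi_i+\phi_j-\phi_l$ with $l\notin\{i,j\}$, the field $N_\omega(\xi,\xi)$ is therefore $Q^l_{ij}(\xi)$ multiplied by
$$(\phi_l-\phi_j)b^l_{ji}+(\phi_l-\phi_i)b^l_{ij},$$
or by half of this number if $i=j$. The number is nonzero, because the coefficients $b$ lie in $\mathbb F$ and $\lambda_ib^l_{ji}+\lambda_jb^l_{ij}=\lambda_l$.

For $\omega=\phi_j$, the only nonzero terms are $\Pi_pN^0(\xi_j,\xi_p)$, and their sum is $Q_j(\xi)$.

The flow of $Q^l_{ij}$ is $\xi\mapsto\xi+tQ^l_{ij}(\xi)$. The flow of $Q_j$ keeps $a=\xi_j$ fixed, since $c_{jj}=0$, and sends $\xi_p$ to $\exp(tc_{jp}a_{pp})\xi_p$. The operators $c_{jp}a_{pp}$ are bounded uniformly in $p$. Both flows are thus complete. ∎

### A.7 Proof of Proposition 4

A *block* is a finite sum $X$ of eigenspaces $H_k$, $k\ge1$. We write $\xi_X$ for the component of $\xi$ in $X$.

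*Step 1. Writing and reading.* Let $X$ and $G$ be blocks. We claim that there are a block $Y$, with arbitrarily large indices, and linear maps $A_\kappa\colon X\to Y$ with the following properties.

* The map $A_\kappa$ is polynomial in the *key* $\kappa\in G$, and injective for $\kappa\ne0$.
* With $A=A_{\xi_G}$, the maps $\xi\mapsto\xi+tA\xi_X$ are available.
* If $X\cap G=0$, then for every continuous real function $\varphi$ the maps
$$\xi\mapsto\xi+A\,\varphi(A^*A)\,\xi_X,\qquad\xi\mapsto\xi+\varphi(A^*A)A^*\xi_Y\tag{11}$$
are available. The adjoints may be taken for any $\langle\cdot,\cdot\rangle_r$.

For $H_l\subset X$, $H_p\subset G$ and $\max(l,p)<i_1<\dots<i_m$, consider the *chain*
$$a_{i_mi_{m-1}}\cdots a_{i_2i_1}a_{i_1l}\colon H_l\to H_{i_m},\qquad a=\kappa_p .$$
By Lemma 1, for nonzero $\kappa\in G$ and $f\in X$, there are chains with arbitrarily large $i_m$ which do not annihilate $f$. Select chains successively, with large and increasing last indices. Require each to be nonzero at some pair of nonzero vectors $(\kappa,f)$ at which all earlier chains vanish. The common zero sets form a strictly decreasing sequence of algebraic sets, so the process stops. Let $A_\kappa$ be the sum of the selected chains. Their last indices are distinct, so $A_\kappa$ is injective for $\kappa\neq0$.

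Put $a=\xi_p$. Proposition 3 allows us to add $t\,a_{ij}\xi_j$ to $\xi_i$ whenever $i\notin\{j,p\}$. For distinct $i,j,k$, the commutator of adding $C\xi_j$ to $\xi_i$ and adding $C'\xi_k$ to $\xi_j$ adds $CC'\xi_k$ to $\xi_i$ and changes nothing else. This is the device of [5]. Hence each chain can be applied to $\xi_l$ and added, with any coefficient, to $\xi_{i_m}$. If $l\ne p$, its adjoint can be used in the opposite direction. Changing $r$ only multiplies the adjoint of a chain by a constant. This proves the claim for constant $\varphi$.

The maps (11) are $\exp E_\varphi$ and $\exp E_\varphi^*$, where $E_\varphi\xi=A\varphi(A^*A)\xi_X$. They do not change the key, and
$$[[E_1,E_1^*],E_\varphi]=2E_{s\varphi(s)}.$$
The Trotter and commutator formulas for matrices converge uniformly for bounded keys. They give (11) for polynomials $\varphi$, and the Weierstrass theorem gives the general case, as in [14].

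*Step 2. If $\eta\in\mathcal C$, then $\Pi_{\le n}\eta\in\mathcal C$.* Fix $r$ and $\varepsilon\in(0,1)$. Choose $n_1>n$ with $\|\Pi_{>n_1}\eta\|_r\le\varepsilon^2$ on $Z$. Put
$$X=H_1+\dots+H_{n_1},\qquad X'=H_{n+1}+\dots+H_{n_1},\qquad Z'=\{z:\|\eta_X(z)\|_r\ge2\varepsilon\}.$$
For each operator $A$ from Step 1, let $\tilde A=A(\delta+A^*A)^{-1/2}$. Its norm is at most one. As $\delta\downarrow0$, we have $\tilde A^*\tilde A\to1$ uniformly on compact sets of nonzero keys. Starting from $\eta$, perform four operations, with successively higher blocks $Y_1,Y_2,Y_3$ above $X$.

1. Add $tA_{\eta_X}\eta_X$ to $Y_1$. For large $t$, the $Y_1$-component has no zero on $Z'$.
2. With this component as the key, add $\varepsilon\tilde A\eta_X$ to $Y_2$. For small $\delta$, the added term has norm greater than $\varepsilon^2$ on $Z'$. So the $Y_2$-component has no zero there.
3. Undo the first operation.
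4. With the $Y_2$-component as the key, add $\varepsilon\tilde A\xi_{X'}$ to $Y_3$. Then add $-\varepsilon^{-1}\tilde A^*\xi_{Y_3}$ to $X'$.

The $X'$-component is now
$$(1-\tilde A^*\tilde A)\eta_{X'}-\varepsilon^{-1}\tilde A^*\eta_{Y_3}.$$
For small $\delta$, its norm is at most $3\varepsilon$, both on $Z'$ and outside it. The components up to $n$ are unchanged. The part above $n_1$ has norm at most $\varepsilon^2+2\varepsilon\sup_Z\|\eta\|_r$. Since $r$ and $\varepsilon$ are arbitrary and $\mathcal C$ is closed, the assertion follows.

*Step 3. The subspace.* Call *elementary* the fields $Q^l_{ij}$ with $l\notin\{i,j\}$, together with the fields
$$S(\xi)=e^{-sc_{jq}a_{qq}}\,a_{qp}\,e^{sc_{jp}a_{pp}}\xi_p,\qquad a=\xi_j,\quad j<p<q,\quad s\in\mathbb R.\tag{12}$$
Each elementary field $S$ takes values in one eigenspace, and $\xi\mapsto\xi+S(\xi)$ is available. For (12), this map is the time-one flow of $Q^q_{jp}$ conjugated by the flow of $Q_j$.

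Let $\mathcal U^n$ be the smallest linear space which contains $\eta_1,\dots,\eta_n$ and is mapped into itself by the elementary fields with indices at most $n$. It is invariant under all $\Pi_k$, and its elements vanish at every $z$ where $\Pi_{\le n}\eta$ does. We show that $\mathcal U^n\subset\mathcal C$.

Start from $\Pi_{\le n}\eta\in\mathcal C$. By Step 1 with $X=G=H_1+\dots+H_n$, we can write into a higher block a family $\kappa$ which vanishes only where $\Pi_{\le n}\eta$ does. This family serves as the key from now on and is never changed.

Suppose that the component in $H_l$, $l\le n$, is some $f\in\mathcal U^n$. We *store* it by writing $A_\kappa f$ into an unused high block. At any later time, (11) lets us add $t(\delta+A^*A)^{-1}A^*Af$ to $H_l$. As $\delta\downarrow0$, the norm of $\delta(\delta+A^*A)^{-1}f$ decreases to zero at each $z$, and hence uniformly, by Dini's theorem. Thus any multiple of a stored family can be added to the state without leaving $\mathcal C$.

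Store $\eta_1,\dots,\eta_n$ and subtract them. Given a linear combination $\xi$ of stored families and an elementary $S$ with indices at most $n$, add $\xi$, apply $\mathrm{id}+S$, and subtract $\xi$. What remains in the first $n$ eigenspaces is $S(\xi)$, which we store and subtract. After finitely many steps, any prescribed element of $\mathcal U^n$ is a combination of stored families. Add it, and remove the high blocks by Step 2.

Let $\mathcal U\subset\mathcal C$ be the closure of the increasing union of the $\mathcal U^n$. It contains $\eta$. Property (4) follows by polarization, and (5) by differentiating (12) at $s=0$. ∎

### A.8 Proof of Proposition 5

Let $\mathcal U$ be the subspace and $U_k=\Pi_k\mathcal U$. Fix $\nu$ and $P$ as in the membership test. In this proof, norms refer to $L^2(\nu\otimes\mathrm{vol})$, and $|f|$ denotes the function $z\mapsto\|f(z)\|_{L^2(M)}$.

Let $a\in U_i$ and $q>p>i$. By (4), both $a_{qp}$ and its adjoint $a_{pq}$ preserve $\mathcal U$. Hence $a_{qp}$ commutes with $P$.

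For operators indexed by $q>p$, with $p$ large, write $X\approx X'$ if $\|X-X'\|=O(\lambda_q^{-m})$ for every $m$, uniformly in $p$. The $m$-fold commutator of $\Delta$ with $a$ is a differential operator of order at most $m$. Therefore
$$\|a_{qp}\|\le C_m(1+\lambda_p)^{m/2}|\lambda_q-\lambda_p|^{-m}.\tag{13}$$
In particular, $a_{qp}\approx0$ in the range $\lambda_q-\lambda_p\ge\lambda_p^{3/4}$, and $a_{qk}\approx0$ for fixed $k$.

*Step 1. Two expansions of a product.* Put $D^a_p=P^\perp a_{pp}P$. Let $a\in U_i$ and $b\in U_j$, and let $h$ be the component of $ab$ in $H_i+H_j$. We claim that
$$P^\perp h_{qp}P\approx P^\perp(ab)_{qp}P\approx D^a_q\,b_{qp}+a_{qp}D^b_p.\tag{14}$$
For the first relation, expand the function $ab=\sum_k\Pi_k(ab)$. By (4), only $k\in\{i,j,q\}$ contribute, and $\Pi_q(ab)$ decays rapidly in $q$. For the second, expand $(ab)_{qp}=\sum_ka_{qk}b_{kp}$. By (4), only $k\in\{j,p,q\}$ contribute, and $a_{qj}\approx0$.

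*Step 2. The operators $D_p^a$ decay rapidly.* Let $a=b\in U_j$, and put
$$X=D^a_qa_{qp},\qquad X'=a_{qp}D^a_p,\qquad\gamma=\lambda_q-\lambda_p.$$
With $L=-\Delta$, the operator $La^2-2aLa+a^2L$ is multiplication by the function $-2|\nabla a|^2=(L-2\lambda_j)(a^2)$. The $H_j$-component of this function is $-\lambda_jh$. The same two expansions give
$$(\lambda_q+\lambda_p)(X+X')-2(\lambda_qX+\lambda_pX')\approx-\lambda_j(X+X'),$$
that is, $(\lambda_j-\gamma)X+(\lambda_j+\gamma)X'\approx0$. On the other hand, (5) says that $c_{jq}X=c_{jp}X'$. Eliminating $X$, we find
$$\bigl[\lambda_j(c_{jp}+c_{jq})+\gamma(c_{jq}-c_{jp})\bigr]X'\approx0 .$$
We have $c_{jp}=-\phi_j+O(1/\lambda_p)$. In the range $\gamma\le\lambda_p^{3/4}$, the bracket therefore tends to $-2\lambda_j\phi_j\ne0$. Outside this range, (13) applies. Hence $X'\approx0$.

Sum over $q>p$, using Weyl's law, and apply Lemma 1 at each $z$. For unit vectors $v$ in the range of $P\Pi_p$, we get $\|\,|a|\,D^a_pv\|=O(\lambda_p^{-m})$ for every $m$. Since
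$$\|D^a_pv\|^2=\langle D^a_pv,av\rangle\le C\,\|\,|a|\,D^a_pv\|,$$
it follows that $\|D^a_p\|=O(\lambda_p^{-m})$ for every $m$.

*Step 3. The component $h$ belongs to $\mathcal U$.* Return to general $a\in U_i$ and $b\in U_j$. By (13), (14) and Step 2, $P^\perp h_{qp}P\approx0$.

Put $e=P^\perp h$. Let $v\in U_p$ and $q>p>\max(i,j)$. By (4) and the boundedness of $v$, the function $\Pi_q(v\,Ph)$ lies in the range of $P$. Also $\langle ev,v'\rangle=\langle e,vv'\rangle=0$ for $v'\in U_q$, again by (4). Thus $\Pi_q(ev)=P^\perp h_{qp}v$. Lemma 1 now gives
$$\|\,|e|\,v\|\le\varepsilon_p\|v\|\quad(v\in U_p),\qquad\varepsilon_p\to0 .$$

Let $\chi=\min(1,|e|^2)$, a function of $z$ alone, and let $\Xi=P\chi P$. The nonnegative operator $\Xi$ commutes with all $\Pi_p$, and with $a_{qp}$ for $q>p>i$. Moreover, $\|\Xi\Pi_p\|\to0$.

Let $w=\Pi_pw$, $p>i$, belong to the spectral subspace of $\Xi$ for an interval $[s,1]$ with $s>0$. Suppose that $|a||w|\ne0$ on a set of positive measure. By Lemma 1, some $a_{qp}w$ with $q>p$ is nonzero. It lies in the same spectral subspace and vanishes where $|a|=0$, so the argument can be repeated indefinitely. This contradicts $\|\Xi\Pi_q\|\to0$.

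Hence, for $p>i$, every function in the range of $\Xi\Pi_p$ vanishes where $|a|\ne0$. Taking $v=\Pi_p(a^2)\in U_p$, we obtain
$$\int\chi|v|^2d\nu=\langle\Xi v,v\rangle=0.$$
By Lemma 1, $\Pi_{>i}(a^2)$ is nonzero wherever $|a|$ is. So $e=0$ almost everywhere on $\{|a|\ne0\}$, while $h=0$ elsewhere. Thus $\|e\|^2=\langle e,h\rangle=0$.

As $\nu$ was arbitrary, $h\in\mathcal U$. By (4) and continuity,
$$(1-\Pi_0)(ff')\in\mathcal U\qquad\text{for all }f,f'\in\mathcal U.\tag{15}$$

*Step 4. Means of products.* Let $m=\Pi_0(ab)$, which is zero unless $i=j$. If $v\in U_p$ and $p\ne j$, then $bv\in\mathcal U$. By (15),
$$mv=\Pi_p\bigl(a(bv)-(ab-m)v\bigr)\in U_p.$$
If $v\in U_j$, put $w=P^\perp(mv)$. For $q>j$, the function
$$\Pi_q(vw)=m\,\Pi_q(v^2)-\Pi_q\bigl(v\,P(mv)\bigr)$$
lies in the range of $P$. By (15), it is also orthogonal to $U_q$, so it is zero. Lemma 1 gives $|v||w|=0$, whence $\|w\|^2=\langle w,mv\rangle=0$.

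Therefore the closed unital algebra $\mathcal E=\{m\in C(Z):m\,\mathcal U\subset\mathcal U\}$ contains $\Pi_0(ff')$ for all $f,f'\in\mathcal U$. Together with (15), this shows that $\mathcal E+\mathcal U$ is a Laplacian algebra. ∎

### A.9 Proof of Theorem 1

*Necessity.* For small $t>0$, the solution is $e^{\sigma t\Delta}\vartheta$, and this family belongs to $\mathcal A_{\mathcal K}$. By Lemma 3, $S^u\in\mathcal A_{\mathcal K}$. If $\mathcal T$ is a uniform limit of solution maps, then $\Pi_k\mathcal T\in\mathcal A_{\mathcal K}$ for all $k$. By Proposition 1, $\mathcal T$ is natural.

*Sufficiency.* If $\mathcal T$ is natural, then so is $e^{s\Delta}\mathcal T$, and it tends to $\mathcal T$ uniformly as $s\downarrow0$. It is therefore enough to prove the second assertion.

Take $Z=\mathcal K$ and $\rho^0(\vartheta)=e^{\sigma T\Delta}\vartheta$, so that $\mathcal A(\rho^0)=\mathcal A_{\mathcal K}$. By Propositions 1 and 2,
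$$\Lambda\mathcal T\in\mathcal A(\mathcal T)\subset\mathcal A_{\mathcal K}=\mathcal A(\Lambda\rho^0).$$
Propositions 4 and 5, applied to $\eta=\Lambda\rho^0$, show that $\mathcal C$ contains the zero-mean part of this algebra. Hence $\Lambda\mathcal T\in\mathcal C$, and $\mathcal T\in\overline{\mathcal R}$.

After rescaling time, we obtain a control $u$ on $[0,1]$ which steers $\rho^0$ to within $\varepsilon/2$ of $\mathcal T$ in the absence of diffusion. In (1), use the zero control on $[0,T-\tau]$, followed by $\tau^{-1}u((t-T+\tau)/\tau)$. After rescaling, the second stage has control $u$, diffusion coefficient $\sigma\tau$, and initial value $e^{\sigma(T-\tau)\Delta}\vartheta$. This initial value tends to $\rho^0$ in $\mathscr F_Z$ as $\tau\downarrow0$. Lemma 2(b) completes the proof. ∎

### A.10 Proof of Theorem 2

By (3) and the inverse function theorem, there are a closed ball $Z\subset\mathbb R^N$ of radius $\delta$ about $g(\rho)$ and a continuous map $\gamma\colon Z\to\mathcal D\cap\mathcal A(\vartheta)$ with $g(\gamma(z))=z$.

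Let $\rho^0$ be the constant family $e^{\sigma T\Delta}\vartheta$. Enlarge $\mathcal R$ by allowing the values of the control, but not its switching times, to depend continuously on $z$. The proofs of Propositions 2–4 only append controls, so they remain valid. In addition, the control $(c(z),0)$ on a unit interval shows, by Lemma 2(b), that $\mathcal C$ is invariant under $\eta\mapsto e^{c(z)}\eta$.

Take $n$ so large that $f=\Pi_{\le n}\Lambda\rho^0\in\mathcal C$ is nonzero. Choose $N$ chains as in A.7, with key $f$ and distinct last indices above $n$, whose values $v^1,\dots,v^N$ at $f$ are nonzero. The corresponding available maps add a term homogeneous of degree at least two. Conjugating them by dilations multiplies this term by any positive continuous function of $z$. Hence
$$\eta(z)=f+\sum_{k=1}^Ne^{z_k}v^k\in\mathcal C .$$
The algebra $\mathcal A(\eta)$ contains the functions $e^{2z_k}\|v^k\|^2$, and therefore all of $C(Z)$. It also contains $\mathcal A(f)$. Apply Propositions 4 and 5, and let $n\to\infty$. We find that $\mathcal C$ contains every continuous map $Z\to\mathcal A(\vartheta)\cap C_0^\infty$, in particular $\Lambda\gamma$.

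As in A.9, we obtain admissible controls $u^z$, continuous in $z$, with
$$|g(S^{u^z}(\vartheta))-z|\le\delta/2.$$
By Brouwer's theorem, these values cover the ball of radius $\delta/2$ about $g(\rho)$.

If $g$ is linear and (3) fails, Lemma 3 confines the attainable values to a proper affine subspace. ∎

### A.11 Proof of Theorem 3

It suffices to show that each $\mathcal A(\mu)$, $\mu\in\mathcal K$, is the algebra of invariants of a group of isometries, and that each congruence $J$ is induced by an isometry. That group fixes $\mu$, so both conditions of Definition 2 then follow from equivariance.

For generating measures, take the trivial group. A congruence is an automorphism of $C^\infty(M)$, and hence is composition with a diffeomorphism. It commutes with $\Delta$, so this diffeomorphism is an isometry.

Now let $M=\mathbb S^d$ with $d\le2$, and put $\mathcal A=\mathcal A(\mu)$. A congruence preserves joint moments, and therefore the image of every finite tuple of functions. It also commutes with the operation $\langle\nabla f,\nabla h\rangle$. So it preserves the maximal rank of the differentials of the algebra. If this rank is zero, then $\mathcal A=\mathbb R$ and there is nothing to prove.

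*Rank $d$.* We use [18, Theorem B]: a subalgebra of $\mathbb R[x_0,\dots,x_d]$ which contains $|x|^2$, is preserved by the Euclidean Laplacian and has transcendence degree $d+1$ is the algebra of invariants of a finite orthogonal group. Apply this to the span of the polynomials $|x|^{2m}h$, where $h$ is homogeneous, harmonic and restricts to an element of $\mathcal A$. We conclude that $\mathcal A$ is an algebra of invariants. Its polynomial part is generated by a finite tuple $F$ of spherical harmonics.

The maps $F$ and $JF$ have the same $d$-dimensional semialgebraic image. Near a generic point of the image, both are local diffeomorphisms onto it. Hence $F=JF\circ\tau$ for a local diffeomorphism $\tau$ of the sphere. The inner products of the gradients of the components of $F$ are polynomials in $F$, and the same polynomials serve for $JF$. Thus $\tau$ is a local isometry. It extends to an orthogonal map, and $F=JF\circ\tau$ everywhere by analyticity.

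*Rank one, $d=2$.* Let $f\in\mathcal A$ be a nonconstant spherical harmonic. Near a regular point, $|\nabla f|^2$ and $\Delta f$ are functions of $f$. Its level curves there are equidistant and have constant geodesic curvature, so they are arcs of circles about a common axis $e$. Every spherical harmonic in $\mathcal A$ is constant on these arcs. By analyticity, it is a multiple of a Legendre polynomial $p_n(\langle e,x\rangle)$.

For $n\ge1$, the normalized powers of $2+p_n$ converge to $\delta_e$ if $n$ is odd, and to $(\delta_e+\delta_{-e})/2$ if $n$ is even. Projecting these limits, we see that $\mathcal A$ consists either of all smooth zonal functions or of all even ones. It is thus an algebra of invariants, generated by $p_1$ or $p_2$. The same holds for $J\mathcal A$. Since $J$ preserves eigenvalues and images, it sends the generator to a rotated copy of itself. ∎

### A.12 Proof of Proposition 6

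Choose $n$ such that $H_1+\dots+H_n$ separates points. By the Stone–Weierstrass theorem, $\mu$ is generating as soon as $\mathcal A(\mu)$ contains this space. The space $\mathcal A(\mu)\cap H_l$ is spanned by iterated projected products of the $\Pi_k\mu$, and each of these is polynomial in finitely many coefficients of $\mu$. A suitable determinant is therefore the required polynomial, provided that one generating measure exists.

Take $\mu=\sum_{i\ge1}2^{-i}\delta_{x_i}$, with distinct points $x_i$ dense in $M$. As $t\downarrow0$, the functions $t^{d/2}e^{t\Delta}\mu\in\mathcal A(\mu)$ converge pointwise to a positive multiple of $x\mapsto\mu(\{x\})$. So $\mathcal A(\mu)$ separates $x_i$ from every other point. By compactness, its uniform closure contains probability densities supported arbitrarily near $x_i$. Hence $\Pi_k\delta_{x_i}\in\mathcal A(\mu)$ for all $i$ and $k$, and these functions span $H_k$. ∎
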